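# Stochastic Knapsack under Fully Bandit Feedback: the Regret Exponent Is 4/7

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under fully bandit feedback, an agent submits a policy for an episodic MDP and sees nothing but its total reward. Zhuo, Gupta and Nagarajan showed that stochastic knapsack with $H$ items and budget $k$ can be learned in this model with regret $H^{O(k)}\sqrt{T\log T}$. We ask what can be guaranteed if the dependence on $H$ and $k$ must be polynomial. The answer is $T^{4/7}$. We give an efficient algorithm with regret $\mathrm{poly}(H,k)\cdot\tilde O(T^{4/7})$, and we show that no algorithm with polynomial dependence has a smaller exponent. In particular, $\sqrt T$ regret for knapsack requires a factor exponential in $k$. We also identify what determines the exponent. It rises to $2/3$ if costs may depend on the remaining budget, and it falls to $1/2$ if the submitted policies may carry one bit of memory.

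## 1 Introduction

Stochastic knapsack is a basic model of resource allocation under uncertainty [DGV08, GKMR11]. In its fixed-order version, $H$ items arrive one by one, each with a random reward and a random cost, which may be correlated. A policy must accept or reject each item before seeing these values, subject to a budget $k$. This is a Markov Decision Process (MDP) with $O(Hk)$ states. When the distributions are unknown but trajectories are observed, standard methods give regret $\mathrm{poly}(H,k)\cdot\tilde O(\sqrt T)$ over $T$ episodes.

Zhuo, Gupta and Nagarajan [ZGN26] study *fully bandit* feedback, where only the total reward of an episode is revealed. They treat knapsack as an *ordered* MDP, one whose level never increases, and obtain regret $H^{O(k)}\sqrt{T\log T}$. They also prove that an exponential factor is needed for ordered MDPs in general.

That lower bound hides a path by giving each state its own transitions, and it does not apply to knapsack. In knapsack, an item has the same cost distribution at every budget, and it can be tried at full budget by rejecting all earlier items. This suggests that there is nowhere to hide a path, and it leads to our question.

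> *What is the best regret for stochastic knapsack under fully bandit feedback, if the dependence on $H$ and $k$ must be polynomial?*

We prove the following results.

1. *(Knapsack under Bandit Feedback)* An efficient algorithm has regret $\mathrm{poly}(H,k)\cdot T^{4/7}\log^{3/7}T$. It also handles items that can be accepted in several different ways.

2. *(Lower Bound)* For $H\ge k\ge6$, every algorithm has worst-case regret at least
$$\frac1{88k^3}\min\Big\{T^{4/7},\sqrt{MT}\Big\},\qquad M=\binom{H-4}{\lfloor k/2\rfloor-2}.$$
So $4/7$ is the optimal exponent, and an exponential factor as in [ZGN26] is unavoidable for knapsack itself.

3. *(Budget-Dependent Costs)* If transitions may depend on the remaining budget, while expected rewards stay monotone in it, the optimal exponent is $2/3$.

4. *(Policies with Memory)* The results above use the policies of [ZGN26], which map states to actions. If a policy may also remember whether it has visited one chosen state, both exponents become $1/2$. Memory cannot raise the optimal value of an MDP, but here it improves the coefficient of $\sqrt T$ exponentially.

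We have not optimized the polynomial factors. Our hard instances use the correlation between reward and cost that [ZGN26] allows. We do not determine the exponent when the two are independent.

### 1.1 Related Work

The closest work is [ZGN26]. To our knowledge, it contains the only earlier regret bound stated for knapsack under this feedback. It builds on Gatmiry et al. [GKSW24], who obtain $\mathrm{poly}(H)\cdot\tilde O(\sqrt T)$ regret for the single-item prophet inequality. Singla and Wang [SW24] treat single-item posted pricing.

With semi-bandit feedback, polynomial $\tilde O(\sqrt T)$ bounds are known for broad classes of stochastic problems [AGNZ24, HG26, ZN26]. They are also known for MDPs when the trajectory and the total reward are observed [EMM21].

Exponents above $1/2$ arise when information is costly, as in the $T^{2/3}$ games of partial monitoring [BFPRS14]. Lattimore [Lat22] constructs games with intermediate exponents, including $4/7$ for a different notion of regret. In our problem every fixed size admits $\tilde O(\sqrt T)$ regret, and $4/7$ is the price of a bound that is polynomial in the size.

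Several of our tools are borrowed. Optimizing actions backwards against an exploration policy is policy search by dynamic programming [BKNS03], which [ZGN26] combine with elimination. Building exploration policies stage by stage follows [MHKL20], and we stop errors from compounding by a variant of the truncation in [MFR23]. The lower bound ends with the averaging argument of [ACFS02]. The new ingredients are the measurement of visitation probabilities from rewards, the composition of two explorations so that their errors multiply, and the hard instances.

## 2 Problem Formulation

A *knapsack MDP* has $H$ stages, budget $k$ and actions $0,\dots,A-1$. Its states are the pairs $(l,i)$ with level $l\in\{0,\dots,k\}$ and stage $i\in[H]$. There are $S=(k+1)H$ states, and the start state is $x_0=(k,1)$.

Action $a$ in stage $i$ draws a reward $r\ge0$ and an integer cost $C\ge0$ from a joint distribution that depends only on $(i,a)$. If $C\le l$, the reward is collected and the next level is $l-C$. Otherwise the episode ends. Action $0$ is *skip*, with $r=C=0$. The total reward of every execution is at most one. The case $A=2$ is the knapsack problem of [ZGN26].

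Let $R_{i,a}(l)$ be the expected reward of action $a$ at $(l,i)$. We call an MDP on these states *monotone* if:

- the level never increases, although the episode may end early;
- action $0$ keeps the level and earns nothing;
- each $R_{i,a}(l)$ is nondecreasing in $l$.

Every knapsack MDP is monotone.

Write $(l,i)\preceq(l',i')$ if $l'\le l$ and $i'\ge i$, and let $\Gamma(x)=\{y:x\preceq y\}$. A trajectory that visits $x$ stays in $\Gamma(x)$ afterwards. Define the *weight*
$$w(l,i)=\max_{j\ge i,\ a}R_{j,a}(l).$$
If $x\preceq y$ then $w(y)\le w(x)$. Let $\kappa(x,a)$ be the probability that action $a$ at $x$ lowers the level or ends the episode early, and let $\kappa(x)=\max_a\kappa(x,a)$.

A *policy* maps states to actions, and a randomized policy is a mixture of policies. We use the following notation.

- $V(\pi)$ is the value of $\pi$. The value of playing $a$ at $x$ and then following $\pi$ is $Q^\pi(x,a)\in[0,Hw(x)]$.
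- $P^\pi(x,y)$ is the probability that $\pi$ reaches $y$ from $x$, and $P^\pi(x,a;y)$ is the same with first action $a$. We put $d^\pi(y)=P^\pi(x_0,y)$.
- For a list $L$ of policies, $P^L=\sum_{\pi\in L}P^\pi$ and $d^L=\sum_{\pi\in L}d^\pi$.
- $[\pi,z,a,\pi']$ follows $\pi$ before the stage of $z$, plays $a$ at $z$, and follows $\pi'$ at all other states.
- $\pi^*$ is a policy that is optimal from every state, and $\mathsf{Opt}=V(\pi^*)$.

The performance difference identity [KL02] states that
$$V(\pi)-V(\pi')=\sum_z d^\pi(z)\big[Q^{\pi'}(z,\pi(z))-Q^{\pi'}(z,\pi'(z))\big].\tag{1}$$
It holds for any start state and any rewards, so it also applies to the probability of reaching a given state.

**Bandit learning setting.** The agent knows $H$, $k$, $A$ and $T\ge2$. In episode $t$ it submits a policy $\pi^t$ and observes the total reward of one execution. The *gap* of $\pi$ is $\mathsf{Opt}-V(\pi)$, and the regret is the expected sum of the gaps of $\pi^1,\dots,\pi^T$. Throughout, $\mathrm{poly}$ denotes a quantity bounded by a fixed polynomial in $H,k,A$.

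## 3 Algorithm for Knapsack with Bandit Feedback

This section proves our upper bound.

**Theorem 3.1.** *There is an algorithm for knapsack MDPs under fully bandit feedback with regret $\mathrm{poly}\cdot T^{4/7}\log^{3/7}T$. It uses polynomial time per episode.*

The simplest approach learns to reach every state to accuracy $\eta$, finds a policy with gap about $\eta$, and commits to it. This costs about $\eta^{-2}+\eta T$, which gives $T^{2/3}$. We will reach gap $\eta^{3/2}$ at the same exploration cost $\eta^{-2}$.

To do so we explore in two ways. A *shifted* exploration starts from any state by imitating it at full budget, and has error $\eta$ in units of reward. A *direct* exploration starts from $x_0$ and measures states of small weight more precisely, since disturbing them is cheap. Apart from a negligible contribution, it misses only states whose probability is about $\sqrt\eta$ or less. We follow the direct exploration up to the first missed state and continue with the shifted one. The two errors then multiply.

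To *estimate* a policy to accuracy $\tau$, we average its reward over $\lceil2\tau^{-2}\ln T\rceil$ episodes. A mixture is resampled in every episode. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ every completed estimate is within its accuracy. We assume this event from now on; its failure adds at most $1$ to the regret. Every algorithm stops when the $T$ episodes run out.

### 3.1 Probe, Route and Refine

The algorithm has three subroutines. The first measures how often a policy visits a state.

**Lemma 3.2 (Probe).** *For states $x\preceq y$ there is a number $u\ge\kappa(y)w(y)$, independent of $\pi$, with the following property. For any $\pi$, the quantity $uP^\pi(x,y)$ can be computed within $\tau$ from $\mathrm{poly}$ estimates of accuracy $\tau/4$.*

*For $x=x_0$ this holds in every monotone MDP, and the estimated policies agree with $\pi$ outside $\Gamma(y)$.*

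*Proof.* Let $y=(l,i)$, and first take $x=x_0$. Let $\pi^a$ agree with $\pi$ outside $\Gamma(y)$, play $a$ at $y$, and skip elsewhere in $\Gamma(y)$. Then
$$V(\pi^a)-V(\pi^0)=d^\pi(y)\,R_{i,a}(l).\tag{2}$$
For $j>i$, let $\pi^{a,j,b}$ be $\pi^a$ changed to play $b$ at $(l,j)$. We have
$$V(\pi^{a,j,b})-V(\pi^a)=d^{\pi^a}(l,j)\,R_{j,b}(l).$$
A trajectory that leaves level $l$ never returns, so $d^{\pi^0}(l,j)-d^{\pi^a}(l,j)=d^\pi(y)\kappa(y,a)$. Hence
$$\big[V(\pi^{0,j,b})-V(\pi^0)\big]-\big[V(\pi^{a,j,b})-V(\pi^a)\big]=d^\pi(y)\,\kappa(y,a)R_{j,b}(l).\tag{3}$$
The maximum of (2) and (3) over all $a,j,b$ equals $u\,d^\pi(y)$, where $u\ge\kappa(y)w(y)$. We return the maximum of the estimated left-hand sides.

Now let $x=(l_0,i_0)$ and $\Delta=k-l_0$. Define $\tilde\pi(l'+\Delta,i')=\pi(l',i')$ for $0\le l'\le l_0$ and $i'\ge i_0$, and let $\tilde\pi$ skip elsewhere. Put $\tilde y=(l+\Delta,i)$. Costs do not depend on the level, so $d^{\tilde\pi}(\tilde y)=P^\pi(x,y)$ and $\kappa(\tilde y)=\kappa(y)$. Also $w(\tilde y)\ge w(y)$. Apply the first case to $\tilde\pi$ and $\tilde y$. ∎

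The other two subroutines work with a nonempty set of *active* actions at each state. A policy is active if all its actions are. We write
$$U(x,y)=\max_{\pi\text{ active}}P^\pi(x,y),\qquad D(y)=U(x_0,y).$$

**Algorithm 1: Route**$(x,\tau(\cdot))$

1. Fix an active default policy $\pi^\circ$.
2. For each $y\in\Gamma(x)$, in increasing order of stage, do the following. All probes are from $x$ to $y$, with accuracy $\tau(y)$.
   - Set $\sigma=\pi^\circ$.
   - Go through the open states $z$ of earlier stages, in decreasing order of stage. Set $\sigma(z)$ to the active action $a$ for which $[\pi_z,z,a,\sigma]$ has the largest probe.
   - Set $\pi_y=\sigma$ and probe it. Declare $y$ *open* if the result is at least $5S\tau(y)$, and *frozen* otherwise.
3. Return the list $L$ consisting of $\pi^\circ$ and all $[\pi_z,z,a,\pi^\circ]$ with $z$ open and $a$ active at $z$.

The list contains at most $SA+1$ policies, all active. The next lemma also permits a small relative error in the probes, which we use in §3.3.

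**Lemma 3.3 (Route).** *Suppose each probe at $y$ returns $f=uP^\pi(x,y)$ with error at most $\max\{\tau(y),f/(10S)\}$, where $u\ge\kappa(y)w(y)$ does not depend on $\pi$. Then for every state $t$ with $w(t)>0$,*
$$U(x,t)\le2P^L(x,t)+10S\sum_{x\preceq z\preceq t}\frac{\tau(z)}{w(z)}.$$

*Proof.* Call an active policy *legal* if it differs from $\pi^\circ$ only at open states. Every policy that Route passes to a probe is legal. Let $\bar U(y)$ be the maximum of $P^\pi(x,y)$ over legal $\pi$. We show by induction on the stage that
$$y\text{ open}\ \Rightarrow\ \bar U(y)\le2P^{\pi_y}(x,y),\qquad y\text{ frozen}\ \Rightarrow\ \kappa(y)w(y)\bar U(y)\le10S\tau(y).\tag{4}$$

Every probe at $y$ has error at most $\delta=\max\{\tau(y),u\bar U(y)/(10S)\}$. When $\sigma(z)$ is chosen, $\sigma$ already agrees with $\pi_y$ at all later stages. So for open $z$ of an earlier stage and active $a$,
$$u\,P^{\pi_z}(x,z)\big[P^{\pi_y}(z,a;y)-P^{\pi_y}(z,\pi_y(z);y)\big]\le2\delta.$$
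By induction, a legal policy reaches $z$ with probability at most $2P^{\pi_z}(x,z)$. Identity (1) therefore gives
$$u\bar U(y)\le uP^{\pi_y}(x,y)+4S\delta.$$
There are two cases.

- If $\delta>\tau(y)$, then $u\bar U(y)=10S\delta$ and $uP^{\pi_y}(x,y)\ge6S\delta$. So $y$ is declared open and (4) holds.
- If $\delta=\tau(y)$, then $u\bar U(y)\le10S\tau(y)$, which suffices if $y$ is frozen. If $y$ is open, then $uP^{\pi_y}(x,y)\ge4S\delta$, and again (4) holds.

Next, let $\pi$ be legal. Classify its trajectories to $t$ by the last open state $z$ visited before $t$. After $z$ they follow $\pi^\circ$, so their probability is at most
$$\bar U(z)\,P^{\pi^\circ}(z,\pi(z);t)\le2P^{[\pi_z,z,\pi(z),\pi^\circ]}(x,t).$$
Trajectories with no such $z$ contribute at most $P^{\pi^\circ}(x,t)$. Hence $\bar U(t)\le2P^L(x,t)$.

Finally, let $\pi$ be active, and let $\bar\pi$ be the legal policy that agrees with it at open states. By (1),
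$$P^\pi(x,t)-P^{\bar\pi}(x,t)=\sum_zP^{\bar\pi}(x,z)\big[P^\pi(z,\pi(z);t)-P^\pi(z,\bar\pi(z);t)\big].$$
Only frozen $z$ with $x\preceq z\preceq t$ contribute. Both actions keep the level with probability at least $1-\kappa(z)$, so the bracket is at most $\kappa(z)$. By (4), each term is at most $10S\tau(z)/w(z)$. ∎

For a constant accuracy $\tau$, the lemma gives, for all $t$,
$$w(t)U(x,t)\le2w(t)P^L(x,t)+10S^2\tau.\tag{5}$$

Call a list $L$ of active policies an *$\varepsilon$-cover* if
$$w(t)D(t)\le8w(t)d^L(t)+\varepsilon\qquad\text{for every state }t.$$
The third subroutine uses a cover to compare actions.

**Algorithm 2: Refine**$(L,\tau)$

1. Let $\rho$ be the uniform mixture of $L$, and let $\hat\pi$ be any active policy.
2. For each state $z$, in decreasing order of stage:
   - Estimate $[\rho,z,a,\hat\pi]$ to accuracy $\tau$ for each active $a$.
   - Set $\hat\pi(z)$ to the action with the largest estimate.
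   - Let $\hat g(z,a)\ge0$ be the largest estimate minus the estimate for $a$.
3. Return $\hat\pi$ and $\hat g$.

**Lemma 3.4 (Refine).** *Suppose $\pi^*$ is active and $L$ is an $\varepsilon$-cover. Put $K=8|L|$, $\xi=2K\tau+H\varepsilon$ and $\zeta=S\xi+2\tau$. Then:*

1. *Every active $\pi$ has gap at most $2\zeta+K\sum_z\hat g(z,\pi(z))$. In particular, $\hat\pi$ has gap at most $2\zeta$.*
2. *$\hat g(z,\pi^*(z))\le\zeta$ for all $z$.*
3. *$\hat g(z,a)\le Hw(z)+\zeta$ for all $z$ and all active $a$.*

*Proof.* Let $g(z,a)=Q^{\hat\pi}(z,\hat\pi(z))-Q^{\hat\pi}(z,a)$. Later stages are already fixed when $z$ is processed, so
$$|\hat g(z,a)-d^\rho(z)g(z,a)|\le2\tau.\tag{6}$$
Since $|g(z,a)|\le Hw(z)$, part 3 follows.

The cover property gives $D(z)|g(z,a)|\le Kd^\rho(z)|g(z,a)|+H\varepsilon$. Combining this with (6) and $\hat g\ge0$, we get
$$-\xi\le q\cdot g(z,a)\le K\hat g(z,a)+\xi\qquad\text{for all }q\in[0,D(z)].\tag{7}$$
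By (1), $V(\hat\pi)-V(\pi)=\sum_zd^\pi(z)g(z,\pi(z))$. Applying the left side of (7) to $\pi^*$ and the right side to $\pi$ proves part 1.

For part 2, let $a=\pi^*(z)$. Optimality and (1) give
$$g(z,a)\le Q^{\pi^*}(z,a)-Q^{\hat\pi}(z,a)=-\sum_{y\ne z}P^{\pi^*}(z,y)\,g(y,\pi^*(y)).$$
Both $\rho$ and $\pi^*$ are active, so $d^\rho(z)P^{\pi^*}(z,y)\le D(y)$. By (7), $d^\rho(z)g(z,a)\le S\xi$. Now apply (6). ∎

### 3.2 Regret Analysis

**Algorithm 3: Knapsack learning**, with $\eta=(\ln T/T)^{2/7}$

1. *Coarse pass.* With all actions active, run Route$(x_0,\eta)$. By (5), it returns an $\varepsilon_1$-cover with $\varepsilon_1=10S^2\eta$. Run Refine on this cover with accuracy $\eta$, and let $\hat g$ and $\zeta$ be as in Lemma 3.4. From now on, $a$ is active at $z$ if $\hat g(z,a)\le\zeta$. Define
$$c(y)=\max\Big\{\zeta,\ \max_{z\in\Gamma(y)}\ \max_{0\le a<A}\hat g(z,a)\Big\}.$$
2. *Shifted exploration.* For every state $x$, let $L_x$ be the output of Route$(x,\eta)$.
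3. *Direct exploration.* Let $L'$ be the output of Route$(x_0,\tau)$ with $\tau(y)=\sqrt\eta\,c(y)$.
4. *Composition.* Let $L^*$ consist of $L'$ and one policy $[\pi',z,a,\pi'']$ for each choice of $\pi'\in L'$, states $z$ and $x$, an action $a$ active at $z$, and $\pi''\in L_x$.
5. *Fine pass.* Run Refine$(L^*,\eta^{3/2})$ and play the resulting policy in all remaining episodes.

We have $\eta\le\zeta\le\mathrm{poly}\cdot\eta$. By Lemma 3.4, Step 1 keeps $\pi^*$ active and ensures the following.

- (F1) Every active policy has gap at most $\mathrm{poly}\cdot\eta$.
- (F2) Every policy that is active outside $\Gamma(y)$ has gap at most $\mathrm{poly}\cdot c(y)$.
- (F3) $\eta\le c(y)\le Hw(y)+\zeta$.

The key lemma shows that the errors of the two explorations multiply.

**Lemma 3.5.** *The list $L^*$ is a $(\mathrm{poly}\cdot\eta^{3/2})$-cover.*

*Proof.* Put $\mu=10S^2H\sqrt\eta$ and $\varepsilon_2=10S^2\zeta\sqrt\eta$. Fix $t$ with $w(t)>0$. For every $x\preceq t$, Lemma 3.3 and (F3) give
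$$D(x)\le2d^{L'}(x)+\mu+\varepsilon_2/w(x).$$
Call $x$ *heavy* if $D(x)\le4d^{L'}(x)$, and *light* otherwise. The start state is heavy, and every light $x\preceq t$ satisfies
$$D(x)\le2\mu+2\varepsilon_2/w(x).\tag{8}$$

If $t$ is heavy, the cover inequality is immediate. Otherwise, let $\pi$ be an active policy attaining $D(t)$, and let $f(x)\le D(x)$ be the probability that $x$ is the first light state it visits. By (5) and $U\le1$,
$$D(t)\le\sum_xf(x)U(x,t)\le2\sum_xf(x)P^{L_x}(x,t)+\sum_xf(x)\min\Big\{1,\frac{\varepsilon_1}{w(t)}\Big\},\tag{9}$$
where the sums range over light $x\preceq t$.

The state preceding the first light state is heavy. Summing over the states $z$ in the stage before $x$,
$$f(x)\le4\sum_zd^{L'}(z)P^\pi(z,x).$$
For such $z$, and for $\pi'\in L'$ and $\pi''\in L_x$, we have
$$d^{\pi'}(z)\,P^\pi(z,x)\,P^{\pi''}(x,t)\le d^{[\pi',z,\pi(z),\pi'']}(t).$$
So the first term on the right of (9) is at most $8d^{L^*}(t)$.

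For the second term, (8) and $w(t)\le w(x)$ give
$$w(t)f(x)\min\Big\{1,\frac{\varepsilon_1}{w(t)}\Big\}\le\Big(2\mu+\frac{2\varepsilon_2}{w(x)}\Big)\min\{w(t),\varepsilon_1\}\le2\mu\varepsilon_1+2\varepsilon_2.$$
Thus $L^*$ is a cover with error $2S(\mu\varepsilon_1+\varepsilon_2)\le\mathrm{poly}\cdot\eta^{3/2}$. ∎

**Completing the proof of Theorem 3.1.** All lists have polynomial size, and the algorithm makes $\mathrm{poly}$ estimates. Each estimate incurs regret at most $\mathrm{poly}\cdot\eta^{-2}\ln T$:

- In Steps 1 and 2, this already bounds the number of episodes.
- In Step 3, the policies played for a probe at $y$ are active outside $\Gamma(y)$. By (F2) and (F3), an estimate costs at most
$$1+\mathrm{poly}\cdot c(y)\cdot\frac{\ln T}{\eta\,c(y)^2}\le\mathrm{poly}\cdot\frac{\ln T}{\eta^2}.$$
- In Step 5, all policies are active. By (F1), an estimate costs at most $\mathrm{poly}\cdot\eta\cdot\eta^{-3}\ln T$.

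By Lemmas 3.4 and 3.5, the final policy has gap at most $\mathrm{poly}\cdot\eta^{3/2}$. The regret is therefore at most
$$\mathrm{poly}\cdot\big(\eta^{-2}\ln T+\eta^{3/2}T\big)=\mathrm{poly}\cdot T^{4/7}\ln^{3/7}T.\qquad∎$$

### 3.3 Monotone MDPs and Policies with Memory

Only the shifted exploration needs costs to be independent of the level. In a monotone MDP we can run Step 1 with $\eta=(\ln T/T)^{1/3}$ and commit to its policy $\hat\pi$. Lemma 3.4 then gives the following.

**Theorem 3.6.** *There is an efficient algorithm for monotone MDPs with regret $\mathrm{poly}\cdot T^{2/3}\log^{1/3}T$.*

A probe at $y$ is expensive because it disturbs every trajectory that enters $\Gamma(y)$, including those that never visit $y$. One bit of memory removes this cost. A *switching policy* follows one policy until it visits a designated state, and another policy from that state onwards. The feedback is still the total reward alone.

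**Theorem 3.7.** *If switching policies are allowed, there is an efficient algorithm for monotone MDPs with regret $\mathrm{poly}\cdot\sqrt{T\log T}$.*

*Proof.* We first replace the probe of $\pi$ from $x_0$ to $y=(l,i)$. For $j\ge i$, let $\pi^{j,b}$ follow $\pi$ until it visits $y$, and from there play $b$ in stage $j$ and skip otherwise. Then
$$\max_{j,b}\big[V(\pi^{j,b})-V(\pi^{i,0})\big]=w(y)d^\pi(y)=:f.$$
If $\pi$ has gap $\gamma$, each $\pi^{j,b}$ has gap at most $\gamma+Hf$.

Estimate $f$ within $\delta=1,\frac12,\frac14,\dots$, and stop when $\delta\le\tau$ or the result is at least $11S\delta$. The final error is at most $\max\{\tau,f/(10S)\}$, so Lemma 3.3 applies with $u=w(y)$. Whenever accuracy $\delta$ is used, we have $f\le24S\delta$, because either $\delta=1$ or the previous round did not stop. The probe therefore incurs regret at most
$$\mathrm{poly}\cdot(\gamma\tau^{-2}+\tau^{-1})\ln T.$$

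Now run phases with $\tau=1,\frac12,\frac14,\dots$, starting with all actions active. Each phase runs Route$(x_0,\tau)$ with the new probe, runs Refine with accuracy $\tau$, and deactivates the actions with $\hat g>\zeta$.

By (5) and Lemma 3.4, $\pi^*$ stays active, and all policies still active after the phase have gap at most $\mathrm{poly}\cdot\tau$. This polynomial is the same in every phase. Hence phase $\tau$ incurs regret at most $\mathrm{poly}\cdot\tau^{-1}\ln T$. A completed phase uses at least $2\tau^{-2}\ln T$ episodes, so every phase that starts has $\tau^{-1}\le2\sqrt{T/\ln T}$. Summing the geometric series finishes the proof. ∎

The exponent $1/2$ is optimal, since two unit-cost items with $k=1$ contain a two-armed bandit.

## 4 Lower Bounds

We return to policies without memory and show that the exponents in Theorems 3.1 and 3.6 are optimal. Throughout this section,
$$H\ge k\ge6,\qquad n=\lfloor k/2\rfloor,\qquad M=\binom{H-4}{n-2}\ge\Big(\frac{2H}k\Big)^{n-2}\ge2.$$

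**Theorem 4.1.** *For every algorithm and every $T$, there is a stochastic knapsack instance with $H$ items, budget $k$ and total reward in $\{0,1\}$ on which the regret is at least*
$$\frac1{88k^3}\min\{T^{4/7},\sqrt{MT}\}.$$

Taking $H=k=2\lceil\frac17\log_2T\rceil+4$ gives regret $\Omega(T^{4/7}/\log^3T)$. This rules out any bound $\mathrm{poly}(H,k)\cdot T^\alpha$ with $\alpha<4/7$. Taking $T=M^7$ shows that a bound $C(H,k)\sqrt{T\log T}$ requires $C(H,k)\ge\sqrt M/\mathrm{poly}(H,k)$.

In our construction, a fraction $m$ of the executions can gain an extra $\lambda$ by accepting a hidden set of items. Short of guessing this set, the agent has two ways to learn it.

- It can test the items at full budget. This costs a constant per episode and gives a signal of size $\lambda$.
- It can reject the last item at chosen levels. This costs $\lambda$ per episode and gives a signal of size $m\lambda$.

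The regret is thus about $\min\{m\lambda T,\ \lambda^{-2},\ (m^2\lambda)^{-1}\}$, which equals $T^{4/7}$ when $m=T^{-1/7}$ and $\lambda=m^2$.

*Proof.* Fix $0<m\le1/(4n)$ and $0<\lambda\le1/(16n^2)$, and put $\beta=1/(16n)$. The *height* of level $l$ is $(l-k+n)^+$. The start state has height $n$, and we assign height $0$ to an overflow.

An item is specified by probabilities $s(0),\dots,s(n-1)$ and a nondecreasing function $G$ on $\{0,\dots,n\}$ with $G(0)=0$. Its outcomes are:

- cost $c$ and reward $0$, with probability $s(c)$;
- cost $k-n+h$ and reward $1$, with probability $G(h)-G(h-1)$, for $h\in[n]$;
- cost $k$ and reward $0$, with the remaining probability.

Accepting the item at height $h$ has expected reward $G(h)$. The last two kinds of outcome lead to height $0$, where no reward is possible. So the total reward is $0$ or $1$, and the feedback for policy $\pi$ is a Bernoulli variable with mean $V(\pi)$.

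Each item has a *bonus* $b$, and we set
$$G(h)=\lambda\Big(h-\sum_cs(c)(h-c)^+\Big)+b\cdot\mathbf 1[h=n].$$
The first term is $\lambda$ times the expected loss of height, and it is nondecreasing in $h$.

For $\theta\subseteq[H-4]$, instance $\theta$ consists of a splitter, keys $1,\dots,H-4$, a prize, a spreader and a last item, in this order.

| Item | Nonzero values of $s$ | Bonus $b$ |
|---|---|---|
| splitter | $s(0)=1/2,\ s(1)=m$ | $1/4$ |
| key $j\in\theta$ | $s(1)=1-1/n$ | $\beta$ |
| key $j\notin\theta$ | none | $\beta$ |
| prize | none | $\beta$ |
| spreader | $s(c)=1/(2n)$ for $1\le c<n$ | $1/4$ |
| last item | none | $\beta$ |

For the prize alone, we raise $G(1)$ from $\lambda$ to $2\lambda=G(2)$. Every item satisfies $G(n)+\sum_cs(c)\le1$, so the distributions are valid. We use the $M$ instances with $|\theta|=n-2$, together with the reference instance $\emptyset$.

For a deterministic policy $\pi$, define:

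- $B(\pi)$, the expected sum of the bonuses of the items accepted at height $n$;
- $W_\theta(\pi)$, the expected final height;
- $Z_\theta(\pi)$, the probability of accepting the prize at height $1$.

Every accepted item other than the splitter leaves height $n$, so $B(\pi)$ does not depend on $\theta$. The losses of height telescope, which gives
$$V_\theta(\pi)=B(\pi)+\lambda\big(n-W_\theta(\pi)\big)+\lambda Z_\theta(\pi).\tag{10}$$

Call $\pi$ *standard* if it accepts the splitter and the first later item it accepts at height $n$ is the spreader. Standard policies have $B=3/8$. All others have $B\le\frac14+\frac\beta2\le\frac38-\frac19$.

Let $\theta(\pi)$ be the set of keys that $\pi$ accepts if it enters the keys at height $n-1$ and each accepted key costs $1$.

**Observation 4.2.** *We have $\mathsf{Opt}_\emptyset=\frac38+\lambda n$. If $|\theta|=n-2$ and $\theta(\pi)\ne\theta$, then $Z_\theta(\pi)=0$ and $\pi$ has gap at least $\lambda m/e$ in instance $\theta$.*

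To reach the prize at height $1$, an execution must lose exactly $n-1$ units. It must therefore pay $1$ for the splitter and for each key in $\theta$, and accept no other key. This forces $\theta(\pi)=\theta$. It also shows that $Z_\theta\le m$ and $Z_\emptyset=0$.

Now take a standard policy that, below height $n$, accepts exactly the keys in $\theta$, the prize and the last item. It has $W=0$ in every instance, and $Z_\theta=m(1-1/n)^{n-2}\ge m/e$. The observation follows from (10).

**Observation 4.3.** *Every policy is of one of the following types, and satisfies the stated bounds for all $|\theta|=n-2$.*

- *Type I: it is not standard. Its gap in instance $\emptyset$ is at least $1/9$, and $|V_\theta-V_\emptyset|\le2\lambda n$.*
- *Type II: it is standard and rejects the last item at some height in $[n-1]$. Its gap in instance $\emptyset$ is at least $\lambda/(4n)$, and $|V_\theta-V_\emptyset|\le\lambda mn$.*
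- *Type III: it is standard and accepts the last item at every height in $[n-1]$. Then $|V_\theta-V_\emptyset|\le\lambda m\cdot\mathbf 1[\theta(\pi)=\theta]$.*

The bounds for type I follow directly from (10).

A standard policy accepts the spreader at height $n$ with probability $1/2$. It therefore meets the last item at each height in $[n-1]$ with probability at least $1/(4n)$. This gives $W_\emptyset\ge1/(4n)$ for type II.

A standard policy accepts a key at positive height only if the splitter costs $1$, which has probability $m$. Hence $|W_\theta-W_\emptyset|\le m(n-1)$. Together with $Z_\theta\le m$, this gives the second bound for type II.

For type III, the final height is always $0$, so $V_\theta-V_\emptyset=\lambda Z_\theta$. This proves the observation.

**Bounding the information.** Fix an algorithm, and let $\mathcal R$ be its largest regret over the $M+1$ instances. We regard a mixture as a random choice of a deterministic policy. In instance $\emptyset$, the expected numbers of episodes of types I and II are at most $9\mathcal R$ and $4n\mathcal R/\lambda$, respectively.

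A policy that accepts nothing at height $n$ has reward $0$ in every instance. Every other policy has $V_\theta\in[\beta,1/2]$ by (10), so
$$\mathrm{KL}\big(\mathrm{Bern}(V_\emptyset),\mathrm{Bern}(V_\theta)\big)\le\frac{(V_\theta-V_\emptyset)^2}{V_\theta(1-V_\theta)}\le32n\,(V_\theta-V_\emptyset)^2.$$

Let $\Pr_\theta$ be the law of the interaction with instance $\theta$. By the chain rule [LS20, Lemma 15.1], $\mathrm{KL}(\Pr_\emptyset,\Pr_\theta)$ is the expected sum, under $\Pr_\emptyset$, of these per-episode divergences. Let $\Lambda$ be its average over the $M$ sets $\theta$. Observation 4.3 gives
$$\Lambda\le32n\Big(36n^2\lambda^2\,\mathcal R+4n^3\lambda m^2\,\mathcal R+\frac{\lambda^2m^2T}M\Big).\tag{11}$$

Let $N_\theta$ count the episodes with $\theta(\pi^t)=\theta$, so that $\sum_\theta N_\theta\le T$. If $\Lambda\le1/8$, then Pinsker's and Jensen's inequalities give
$$\frac1M\sum_\theta\mathbb E_\theta[N_\theta]\le\frac TM+T\sqrt{\Lambda/2}\le\frac{3T}4.$$
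By Observation 4.2 and $4e<11$, we conclude that
$$\Lambda\le1/8\quad\Longrightarrow\quad\mathcal R\ge\lambda mT/11.\tag{12}$$

Finally, choose
$$m=\frac1{4n}\min\{T^{-1/7},(M/T)^{1/6}\},\qquad\lambda=m^2.$$
If $\mathcal R<m^3T/11$, then (11) and $n\ge3$ give
$$\Lambda\le512n^4m^4\,\mathcal R+\frac{32nm^6T}M\le\frac{47}{4^7}+\frac{32}{4^6}<\frac18,$$
which contradicts (12). Hence
$$\mathcal R\ge\frac{m^3T}{11}=\frac{\min\{T^{4/7},\sqrt{MT}\}}{704n^3}.$$
The theorem follows since $n\le k/2$. ∎

**Theorem 4.4.** *For every algorithm and every $T$, there is a monotone MDP with two actions on which the regret is at least*
$$\frac1{88k^3}\min\{T^{2/3},\sqrt{MT}\}.$$

*Proof.* Modify the instances so that, at height $n$, every key behaves like a key outside $\theta$. The MDP remains monotone, and (10), both observations and (12) still hold.

The keys now depend on $\theta$ only in executions where the splitter costs $1$. So type I policies also satisfy both bounds stated for type II. Counting the two types together removes the first term of (11). Choose
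$$\lambda=\frac1{16n^2},\qquad m=\frac1{4n}\min\{T^{-1/3},\sqrt{M/T}\}.$$
If $\mathcal R<\lambda mT/11$, then
$$\Lambda\le\frac{m^3T}{22}+\frac{32n\lambda^2m^2T}M<\frac18,$$
which contradicts (12). Hence $\mathcal R\ge\lambda mT/11=\min\{T^{2/3},\sqrt{MT}\}/(704n^3)$. ∎
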